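# Exact Location Recovery from Corrupted Directions on Fixed Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating cameras in structure from motion requires recovering $n$ points from the directions between some pairs of them, when part of these directions are arbitrarily wrong. In the standard model, with Gaussian points in $\mathbb R^3$ and an Erdős–Rényi graph, existing guarantees of exact recovery need degrees polynomial in $n$. We give an efficient estimator that succeeds with degrees of order $\log n$ while an adversary corrupts a constant fraction of the directions at every point. Both orders are optimal. The result holds in every dimension $D\ge2$ and for every location density. It extends to every fixed graph whose degrees are large relative to its inverse spectral gap, including graphs without short cycles. We also show that approximate recovery requires no connectivity, with an error governed by the degree sequence. The proofs carry an idea from ranking over to geometry: if items are placed at random on a fixed graph, then each neighborhood is a representative sample of the items.

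## 1 Introduction

Two photographs of a scene, taken by cameras of known orientation, reveal the direction from one camera to the other but not the distance between them. The *location recovery problem* is to reconstruct all camera positions, up to translation and scale, from such directions [OS15]. Only some pairs are measured, and false matches between images make some measurements useless. It is therefore important to know how sparse the measurement graph can be, and how many wrong directions can be tolerated.

Hand, Lee and Voroninski [HLV18a] introduced the standard model for this question. The locations are independent Gaussian vectors in $\mathbb R^3$, and the graph is an Erdős–Rényi graph $G(n,p)$. An adversary who sees both replaces up to $\Delta$ directions at each vertex. Recovery clearly requires $p\gtrsim(\log n)/n$ and $\Delta\lesssim np$. The known sufficient conditions are stronger by polynomial factors, which leaves open whether these two necessary conditions suffice for an efficient algorithm.

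On a line, a direction is just a pairwise comparison. Pananjady, Mao, Muthukumar, Wainwright and Courtade [PMM+17] showed that ranking from comparisons on a fixed graph is often impossible in the worst case, but becomes possible when the items are assigned to the vertices at random. The reason is that the neighbors of a vertex then form a uniform sample, whatever the graph. An average over $d$ neighbors thus estimates a population average to accuracy $1/\sqrt d$. We apply this idea to directions, taking all the randomness we need from the placement of the points and none from the graph.

**Our contributions.** Theorem 1 shows that averaging the directions at each vertex gives approximate recovery on any graph, with a bound that depends on the graph only through its degrees. Our main result, Theorem 2, gives exact recovery on fixed graphs. It rests on an operator version of the sampling idea, which shows that a configuration nearly respecting the true directions is locally a rescaled copy of the truth. Corollary 1 answers the question above: $p\ge C(\log n)/n$ and $\Delta\le cnp$ suffice. Theorem 3 supplies lower bounds.

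**Related work.** The following table compares guarantees in the model of [HLV18a] in three dimensions.

| Method | $p$ at least of order | $\Delta/(np)$ at most of order |
|---|---|---|
| ShapeFit [HLV18a] | $n^{-1/5}\log^{3/5}n$ | $p^4/\log^3 n$ |
| Least unsquared deviations [OS15, LSZ18] | $n^{-1/3}\log^{1/3}n$ | $p^{4/3}/\log^{9/2}n$ |
| Corollary 1 | $n^{-1}\log n$ | $1$ |

The sparsest regime covered by earlier work known to us is that of Li, Shi and Lerman [LSL25]. They check consistency on triangles, which requires $p\gtrsim n^{-1/2}$. Bipartite random graphs were treated in [HLV18b] in sufficiently high dimension. Unlike these works, we also cover sparse bipartite graphs and graphs of large girth in $\mathbb R^3$. For scalar comparisons, general fixed designs have recently been analyzed in [HLX26, YM26].

Several of our ingredients have precedents. The average direction to a point is its spatial rank [Cha96, Kol97], whose length measures how outlying the point is [VZ00]. Alternating between least squares and trimming is standard in robust regression [BJK15]. Our linear constraints are a vertex-by-vertex version of the single constraint in ShapeFit.

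**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^D$, and $\|\cdot\|$ for the Euclidean norm of stacked vectors and the operator norm of matrices. For a unit vector $v$, let $P_v=I-vv^\top$. A *homothety* is a map $x\mapsto\sigma x+c$ with $\sigma\in\mathbb R$ and $c\in\mathbb R^D$, and it is *positive* if $\sigma>0$. Homotheties form a vector space of dimension $D+1$. The constants $c,C$, and those implicit in $\lesssim$, may depend on the dimension and the location model but never on $n$ or the graph.

## 2 Background and Problem Formulation

### 2.1 Direction measurements

Let $G=([n],E)$ be a simple graph with degrees $d_i\ge1$, and let $d=\min_i d_i$. Vertex $i$ carries an unknown location $t_i\in\mathbb R^D$, where $D\ge2$. The true directions are
$$u_{ij}=\frac{t_i-t_j}{|t_i-t_j|}.$$
On each edge we observe a unit vector $v_{ij}=-v_{ji}$. It equals $u_{ij}$ except on an unknown set $E_b$ of *bad* edges. The adversary chooses $E_b$, and the vectors on it, after seeing the locations. The goal is to recover $t$ up to a positive homothety.

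Define the *score* of vertex $i$ by
$$b_i=\frac1{d_i}\sum_{j\sim i}v_{ij}.$$
On a line, this would be an affine function of the fraction of comparisons won by $i$, which is the statistic used in [PMM+17].

### 2.2 Corruption model

For edge weights $w$, let $L_w$ be the Laplacian defined by $x^\top L_wx=\sum_{ij\in E}w_{ij}(x_i-x_j)^2$. Write $L$ and $L_b$ for the Laplacians of $E$ and $E_b$. Let $N$ be the matrix with entries $N_{ij}=\mathbf 1\{ij\in E\}/\sqrt{d_id_j}$, and let $\lambda\le2$ be the second smallest eigenvalue of $I-N$. If $\bar x$ is the degree-weighted mean of $x$, then
$$\lambda\sum_i d_i(x_i-\bar x)^2\le x^\top Lx.\tag{1}$$

For exact recovery we assume
$$L_b\preceq\varepsilon L.\tag{2}$$
Comparing diagonals shows that (2) allows at most $\varepsilon d_i$ bad edges at vertex $i$. Conversely, by (1), condition (2) holds whenever
$$\text{each vertex } i \text{ has at most } \varepsilon\lambda d_i/2 \text{ bad edges.}\tag{3}$$
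Section 4 shows that (2) can be much weaker than (3).

## 3 Main results

### 3.1 Arbitrary graphs: approximate recovery

We begin with the placement model of [PMM+17], in which a fixed unknown cloud of $n$ distinct points is assigned to the vertices by a uniformly random bijection. For configurations $y,z$, put
$$\langle y,z\rangle_n=\frac1n\sum_i\langle y_i,z_i\rangle,\qquad \|z\|_n^2=\langle z,z\rangle_n,\qquad \Psi(z)=\frac1{2n^2}\sum_{i,j}|z_i-z_j|.$$
Normalize the cloud so that $\sum_it_i=0$ and $\Psi(t)=1$, and let $\Sigma=\frac1n\sum_it_it_i^\top$. We say that it belongs to the class $\mathbb C(a,s)$ if $\max_i|t_i|\le a$ and $\operatorname{tr}\Sigma-\|\Sigma\|\ge s>0$. The second condition keeps the cloud away from a line.

Our first estimator uses only the scores:
$$\widehat z\in\arg\max\Big\{\langle b,z\rangle_n:\ \sum_iz_i=0,\ \ \Psi(z)\le1,\ \ \max_i|z_i|\le a\Big\}.$$

**Theorem 1.** *Let a cloud in $\mathbb C(a,s)$ be placed at random on $G$, and suppose that vertex $i$ has at most $\varepsilon_id_i$ bad edges. Then*
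$$\mathbb E\,\|\widehat z-t\|_n^2\le \frac{C(a,s)}n\sum_{i=1}^n\Big(\frac1{d_i}+\varepsilon_i^2\Big).$$

The graph may be disconnected. In that case the directions do not determine the relative positions of the components, and it is the random placement that aligns them.

### 3.2 Connected graphs: exact recovery

Now let $t_1,\dots,t_n$ be drawn independently from a distribution $\mu$. The *Prune-Trim-Triangulate* estimator (PTT) has parameters $\kappa,\varepsilon>0$ and a number of iterations $k$.

**(1) Pruning step.** Let $S=\{i:|b_i|\le1-\kappa\}$, and let $E_S$ be the set of edges within $S$.

**(2) Trimming step.** Define
$$\mathcal Z=\Big\{z\in(\mathbb R^D)^S:\sum_{j\in S,\ j\sim i}\langle v_{ij},z_i-z_j\rangle\ge d_i\ \text{ for all }i\in S\Big\},$$
$$\mathcal W=\{w\in[0,1]^{E_S}:L_w\preceq\varepsilon L\},\qquad F(z,w)=\sum_{ij\in E_S}(1-w_{ij})\,|P_{v_{ij}}(z_i-z_j)|^2 .$$
Starting from $w^0=0$, compute $z^0,\dots,z^k$ by alternating
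$$z^m\in\arg\min_{z\in\mathcal Z}F(z,w^m),\qquad w^{m+1}\in\arg\min_{w\in\mathcal W}F(z^m,w).$$

**(3) Triangulation step.** For $i\notin S$, form the lines $z_j^k+\mathbb Rv_{ij}$ over the neighbors $j\in S$. Each nonparallel pair of lines gives a candidate, the point minimizing the sum of squared distances to the two lines. Let $z_i^k$ be a candidate whose $\lceil d_i/2\rceil$-th smallest distance to the lines is least.

**Theorem 2.** *For every distribution $\mu$ with a density on $\mathbb R^D$, there are constants $\kappa,\varepsilon,C>0$ with the following property. Let $G$ be any connected graph with*
$$d\ge C\lambda^{-2}\log n.\tag{4}$$
*With probability at least $1-n^{-10}$ over the locations, the following holds simultaneously for all corruptions satisfying (2). For every $k\ge C\log n$, there is a positive homothety $H$ such that*
$$|H(z_i^k)-t_i|\le Cn\,2^{-k}\,(1+|t_i|^2)\qquad\text{for all }i\in[n].$$

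Thus the iterates converge geometrically to the true configuration, up to translation and scale, and this is what we mean by exact recovery. No moment condition on $\mu$ and no initial guess are needed. The tolerance $\varepsilon$ does not depend on $\lambda$.

Each iteration solves one convex quadratic program and one semidefinite program. The proof works with any compact subset of $\mathcal W$ that contains $0$ and the indicator of $E_b\cap E_S$. Under (3), one can therefore use the polytope of weights in $[0,1]^{E_S}$ with $\sum_jw_{ij}\le\varepsilon\lambda d_i/2$ for all $i$, and the semidefinite program becomes a linear program.

**Corollary 1.** *Let $\mu$ be the standard Gaussian distribution on $\mathbb R^3$, or any other distribution with a density. Let $G\sim G(n,p)$ be independent of the locations, with $p\ge C(\log n)/n$. With probability at least $1-2n^{-10}$, PTT recovers the locations exactly against every adversary that corrupts at most $cnp$ edges at each vertex.*

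### 3.3 Lower bounds

**Theorem 3.** *(a) There are constants $a,s,c,C$, depending only on $D$, such that the following holds. If $G$ has $m\ge C$ connected components, then even without corruption, every estimator has $\mathbb E\|\widehat z-t\|_n^2\ge cm/n$ for some randomly placed cloud in $\mathbb C(a,s)$.*

*(b) Let $n\ge3$ and let $\mu$ have a density. Partition the edges leaving a nonempty proper subset $A\subset[n]$ into sets $E_1$ and $E_2$. Against an adversary that may take $E_b=E_1$ or $E_b=E_2$, no function of the data recovers the locations exactly with probability greater than $1/2$.*

A union of disjoint cliques has $m=\sum_i1/(d_i+1)$ components, so part (a) matches the degree term of Theorem 1. Part (b), with $A$ a single vertex, shows that the order $np$ in Corollary 1 is optimal. The order $(\log n)/n$ is optimal because sparser random graphs have isolated vertices.

## 4 Dependence on graph topologies

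**(1) Expanders.** If $\lambda$ is bounded below, then degrees of order $\log n$ suffice and a constant fraction of the edges at each vertex may be bad. The degrees may be very unequal. There is no condition on the smallest eigenvalue of $N$, so bipartite graphs are included.

**(2) Two communities.** Join two cliques of size $n/2$ by an $\ell$-regular bipartite graph, where $C\sqrt{n\log n}\le\ell\le n/4$. Then $\lambda=2\ell/d$ and (4) holds. By (3), PTT tolerates $\varepsilon\ell$ arbitrary bad edges per vertex. On the other hand, the joining graph splits into $\ell$ perfect matchings, so Theorem 3(b) shows that $\lceil\ell/2\rceil$ bad edges per vertex defeat every method. The factor $\lambda$ in (3) is therefore necessary.

**(3) Randomly located bad edges.** On any graph satisfying (4) with $C$ large, declare each edge bad independently with probability $\varepsilon/2$, and let the adversary choose the vectors on these edges. By (1), the Laplacian of a single edge is at most $\frac{2}{\lambda d}L$. The matrix Bernstein inequality (7) below then gives (2) with probability at least $1-2ne^{-c\varepsilon\lambda d}$. A constant fraction of corruption is thus tolerated even when $\lambda\to0$.

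**(4) Cliques sharing a vertex.** Take several cliques of size $d+1$ with one common vertex, so that $\lambda=1/d$. Each clique can be rescaled about that vertex without changing any direction. Hence large degrees alone do not give exact recovery, and (4) cannot be weakened to $d\ge1/\lambda$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Let $\tau_i=\frac1n\sum_{j\ne i}u_{ij}$. Given $t_i$, the neighbors of $i$ carry a uniform sample without replacement from the other $n-1$ points. The uncorrupted score therefore estimates $\tau_i$ with variance at most $1/d_i$ and bias at most $1/n$. Corruption moves it by at most $2\varepsilon_i$, so
$$\mathbb E\|b-\tau\|_n^2\lesssim\frac1n\sum_i\Big(\frac1{d_i}+\varepsilon_i^2\Big).$$
It remains to prove the deterministic bound $\|\widehat z-t\|_n\lesssim\|b-\tau\|_n$.

For every $z$ we have $\langle\tau,z\rangle_n=\frac1{2n^2}\sum_{i\ne j}\langle u_{ij},z_i-z_j\rangle$. Hence $\langle\tau,t\rangle_n=1$ and $|\langle\tau,z\rangle_n|\le\Psi(z)$. Put $\Gamma=1-\langle\tau,\widehat z\rangle_n\in[0,2]$. Since $t$ is feasible and $\widehat z$ is optimal,
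$$\Gamma\le\langle b-\tau,\widehat z-t\rangle_n\le\|b-\tau\|_n\,\|\widehat z-t\|_n.\tag{5}$$

Write $\widehat z=\sigma t+h$ with $\langle t,h\rangle_n=0$, and note that $\sum_ih_i=0$. We use the wedge product, for which $\langle x\wedge y,x'\wedge y'\rangle=\langle x,x'\rangle\langle y,y'\rangle-\langle x,y'\rangle\langle y,x'\rangle$. If $u$ is a unit vector and $|y|\le2a$, then $|u\wedge y|^2\le4a(|y|-\langle u,y\rangle)$. Therefore
$$\frac1{n^2}\sum_{i,j}|(t_i-t_j)\wedge(h_i-h_j)|^2\le32a^3\big(\Psi(\widehat z)-\langle\tau,\widehat z\rangle_n\big)\le32a^3\Gamma.\tag{6}$$

To bound the left side from below, regard $i,j$ as independent uniform indices. The wedge product in (6) equals $t_i\wedge h_i+t_j\wedge h_j-Y$, where $Y=t_i\wedge h_j+t_j\wedge h_i$. The variable $Y$ has mean zero given either index, so it is orthogonal to the other two terms. The left side of (6) is thus at least
$$\mathbb E_{i,j}|Y|^2=2\,\mathbb E_{i,j}|t_i\wedge h_j|^2+2\|\mathbb E_i\,t_ih_i^\top\|_F^2-2\langle t,h\rangle_n^2\ge2s\|h\|_n^2.$$
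It follows that $\|h\|_n^2\lesssim\Gamma$. Also $|1-\sigma|=|\Gamma+\langle\tau,h\rangle_n|\le\Gamma+\|h\|_n$. Together these give $\|\widehat z-t\|_n^2\lesssim\Gamma$, and (5) completes the proof. ∎

### 5.2 Some useful lemmas for exact recovery

We first fix some constants depending only on $\mu$. Let $B_0$ be a closed ball of radius $R_0$ about the origin with $\mu(B_0)\ge0.9$. By absolute continuity, there is $r>0$ such that, for every line, the points of $B_0$ within distance $2r$ of that line have mass at most $1/20$.

The population score
$$\rho(x)=\int\frac{x-y}{|x-y|}\,d\mu(y)$$
is continuous. It satisfies $|\rho(x)|<1$ everywhere and $|\rho(x)|\to1$ as $|x|\to\infty$. Choose $\kappa>0$ with $|\rho|\le1-2\kappa$ on $B_0$. Then choose $R\ge R_0$ with $|\rho(x)|>1-\kappa/2$ whenever $|x|>R$.

Call $V_0=\{i:t_i\in B_0\}$ the *core*, and define
$$K(x,y)=|x-y|^2I-(x-y)(x-y)^\top,$$
$$M(x)=\int_{B_0}K(x,y)\,d\mu(y),\qquad M_i=\frac1{d_i}\sum_{j\in V_0,\ j\sim i}K(t_i,t_j).$$
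For a unit vector $v$, the number $v^\top K(x,y)v$ is the squared distance from $y$ to the line $x+\mathbb Rv$. Hence $M(x)\succeq r^2I$ for all $x$.

Finally, let $\eta=C_1\sqrt{(\log n)/d}$ for a large constant $C_1$. By taking $C$ large in (4), we can make both $\eta/\lambda$ and $\eta$ smaller than any prescribed constant.

The first lemma says that every neighborhood is representative.

**Lemma 1.** *With probability at least $1-n^{-10}/2$, every vertex $i$ satisfies the following.*

*(a) $\big|d_i^{-1}\sum_{j\sim i}u_{ij}-\rho(t_i)\big|\le\eta$.*

*(b) At least $0.8d_i$ neighbors of $i$ lie in the core.*

*(c) For every line, at most $0.1d_i$ core neighbors of $i$ lie within distance $r$ of it.*

*(d) If $i\in V_0$, then $\|M_i-M(t_i)\|\le\eta$.*

*In particular, (b) and (c) give $M_i\succeq0.7r^2I$.*

The second lemma describes the population. Give functions $f:B_0\to\mathbb R^D$ the Hilbert norm $\|f\|_M^2=\int_{B_0}f^\top Mf\,d\mu$, and define
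$$Tf(x)=M(x)^{-1}\int_{B_0}K(x,y)f(y)\,d\mu(y).$$

**Lemma 2.** *The operator $T$ is self-adjoint and has finite rank. Its eigenspace for the eigenvalue $1$ is the space of homotheties. For some $\gamma\in(0,1/2]$, all its other eigenvalues have modulus at most $1-\gamma$.*

Let $\phi_1,\dots,\phi_q$ be an orthonormal eigenbasis of the range of $T$, whose first $D+1$ members span the homotheties. Let $\Theta$ be the diagonal matrix of the corresponding eigenvalues. Define the bounded $D\times q$ matrix function
$$\Phi(x)=\mathbf 1\{x\in B_0\}\,M(x)^{1/2}\,[\phi_1(x)\ \cdots\ \phi_q(x)].$$
Then $\mathbb E\,\Phi(t_i)^\top\Phi(t_i)=I$. By the spectral theorem, almost surely
$$K(t_i,t_j)=M(t_i)^{1/2}\Phi(t_i)\,\Theta\,\Phi(t_j)^\top M(t_j)^{1/2}\qquad\text{for distinct }i,j\in V_0.$$

Let $U$ be the block diagonal matrix with blocks $\Phi(t_1),\dots,\Phi(t_n)$, and write $\mathbf N=N\otimes I_q$. The next lemma is the operator version of the sampling idea.

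**Lemma 3.** *With probability at least $1-n^{-10}/2$, we have $\|\mathbf N(U^\top U-I)\mathbf N\|\le\eta$.*

The last lemma is our main structural tool. For $z\in(\mathbb R^D)^S$, define its misfit with the *true* directions by
$$Q(z)=\sum_{ij\in E_S}|P_{u_{ij}}(z_i-z_j)|^2.$$

**Lemma 4.** *Suppose that the conclusions of Lemmas 1 and 3 hold and that $V_0\subseteq S\subseteq\{i:|t_i|\le R\}$. For every $z\in(\mathbb R^D)^S$ there are scalars $(\sigma_i)_{i\in S}$ and a homothety $\bar H$ such that the vectors $\xi_{ij}=z_i-z_j-\sigma_i(t_i-t_j)$ satisfy:*

*(a) $\sum|\xi_{ij}|^2\lesssim Q(z)$;*

*(b) $\sum w_{ij}|\xi_{ij}|^2\lesssim\varepsilon Q(z)$ for every $w\in\mathcal W$;*

*(c) $\sum_{i\in S}d_i|z_i-\bar H(t_i)|^2\lesssim Q(z)/\lambda$.*

*The sums in (a) and (b) run over both orientations of the edges in $E_S$. The implicit constants do not depend on $\varepsilon$ or $S$.*

#### 5.2.1 Proof of Lemma 1

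Given $t_i$, the locations of the neighbors of $i$ are $d_i$ independent draws from $\mu$. Parts (a), (b) and (d) follow from Hoeffding's inequality, applied entrywise, and a union bound over $i$.

For (c), compactness gives a finite family of lines, depending only on $R_0$, $r$ and $D$, with the following property. For every line, the points of $B_0$ within distance $r$ of it all lie within distance $2r$ of a single line in the family. Apply Hoeffding's inequality to each line in the family. ∎

#### 5.2.2 Proof of Lemma 2

The kernel $K$ is symmetric and polynomial, so $T$ is self-adjoint and has finite rank. Since $M$ is polynomial and everywhere invertible, each function in the range of $T$ extends to a real-analytic function on $\mathbb R^D$. Expanding the square gives
$$\int_{B_0}\int_{B_0}\big(f(x)\mp f(y)\big)^\top K(x,y)\big(f(x)\mp f(y)\big)\,d\mu(x)\,d\mu(y)=2\|f\|_M^2\mp2\langle f,Tf\rangle_M .$$
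The integrand is nonnegative, so the spectrum of $T$ lies in $[-1,1]$. With the upper sign, the integrand vanishes when $f$ is a homothety, so $T$ fixes homotheties.

Suppose that $Tf=\pm f$. The corresponding integrand is analytic and vanishes on a set of positive Lebesgue measure, so it vanishes identically. Thus $f(x)\mp f(y)$ is parallel to $x-y$ for all $x\neq y$.

For the eigenvalue $-1$, letting $y\to x$ along two different directions gives $f=0$. For the eigenvalue $1$, every vector is an eigenvector of the Jacobian of $f$, so the Jacobian equals $\sigma(x)I$ for a scalar function $\sigma$. For $k\ne l$ we then have $\partial_k\sigma=\partial_k\partial_lf_l=\partial_l\partial_kf_l=0$. Hence $\sigma$ is constant and $f$ is a homothety. Since $T$ has finitely many eigenvalues, a suitable $\gamma$ exists. ∎

#### 5.2.3 Proof of Lemma 3

We use the matrix Bernstein inequality [Tro12]. If the $X_i$ are independent centered symmetric $m\times m$ matrices with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i^2\|\le V$, then
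$$\Pr\Big\{\Big\|\sum_iX_i\Big\|\ge x\Big\}\le2m\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).\tag{7}$$

Let $N_i$ be the $i$-th column of $N$. The matrix in the lemma is the sum of the independent centered matrices
$$X_i=N_iN_i^\top\otimes\big(\Phi(t_i)^\top\Phi(t_i)-I\big).$$
We have $\|N_i\|^2=\sum_{j\sim i}1/(d_id_j)\le1/d$ and $\sum_iN_iN_i^\top=N^2\preceq I$. Thus (7) applies with $B,V\lesssim1/d$ and $m=nq$, which proves the claim. ∎

#### 5.2.4 Proof of Lemma 4

We construct a homothety $H_i$ for every vertex $i\in[n]$ such that
$$\mathcal E+\sum_{i\in S}d_i|h_i|^2\lesssim Q(z),\qquad\text{where }\ \mathcal E=\sum_{ij\in E}\|H_i-H_j\|_M^2\ \text{ and }\ h_i=z_i-H_i(t_i).\tag{8}$$

Let us first deduce the lemma from (8). Take $\sigma_i$ to be the scale factor of $H_i$. Then
$$\xi_{ij}=h_i-h_j+(H_i-H_j)(t_j).\tag{9}$$
All norms on the space of homotheties are equivalent, and $|t_j|\le R$, so
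$$|\xi_{ij}|^2\lesssim|h_i|^2+|h_j|^2+\|H_i-H_j\|_M^2.$$
Summing gives (a). For $w\in\mathcal W$, we have $\sum_jw_{ij}\le\varepsilon d_i$. Applying $L_w\preceq\varepsilon L$ to each coordinate of $(H_i)$ in an orthonormal basis also gives $\sum_{ij\in E_S}w_{ij}\|H_i-H_j\|_M^2\le\varepsilon\mathcal E$. These two bounds prove (b). Part (c) follows from (1), with $\bar H$ the degree-weighted mean of the $H_i$.

We prove (8) in four steps.

**Step 1: Reduction to a quadratic form.** Replacing $z_i$ by $z_i-H(t_i)$ for a common homothety $H$ changes neither $Q(z)$ nor the claim. Put $g_i=\sqrt{d_i}\,M(t_i)^{1/2}z_i$ for $i\in V_0$, and $g_i=0$ otherwise. We may assume that no such replacement decreases $\|g\|$.

Since $K(t_i,t_j)=|t_i-t_j|^2P_{u_{ij}}$, Lemma 1(d) and the expansion of $K$ give
$$4R_0^2\,Q(z)\ge\sum_{ij\in E,\ i,j\in V_0}(z_i-z_j)^\top K(t_i,t_j)(z_i-z_j)\ge(1-C\eta)\|g\|^2-\langle g,\mathcal Kg\rangle,\tag{10}$$
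where $\mathcal K=U(N\otimes\Theta)U^\top$.

**Step 2: Splitting off the slowly varying homotheties.** Let $\mathcal X\subseteq\mathbb R^n\otimes\mathbb R^q$ be the tensor product of two subspaces: the span of the eigenvectors of $N$ with eigenvalue at least $1/2$, and the span of the first $D+1$ coordinate vectors. Decompose
$$g=Ux+e,\qquad x\in\mathcal X,\quad e\perp U\mathcal X.$$
Every $x\in\mathcal X$ equals $\mathbf Nx'$ for some $x'$ with $\|x'\|\le2\|x\|$. Moreover, $\mathbf N$ preserves $\mathcal X$, and $I\otimes\Theta$ is the identity on $\mathcal X$. Lemma 3 and $\|U\|\lesssim1$ therefore imply
$$|\langle Ux,U\tilde x\rangle-\langle x,\tilde x\rangle|\le4\eta\|x\|\|\tilde x\|\ \text{ for }\tilde x\in\mathcal X,\qquad\|\mathcal KUx-U\mathbf Nx\|\lesssim\eta\|x\|.$$
In particular, $\|x\|\le2\|g\|$ and $\|e\|\le\|g\|$. Since $e\perp U\mathbf Nx$, we obtain
$$\|g\|^2-\langle g,\mathcal Kg\rangle\ge\langle x,(I-\mathbf N)x\rangle+\|e\|^2-\langle e,\mathcal Ke\rangle-C\eta\|g\|^2.\tag{11}$$

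Next, the vector $y=U^\top e$ lies in $\mathcal X^\perp$. By Lemma 2, all eigenvalues of $N\otimes\Theta$ on this invariant subspace are at most $1-\gamma$. For a constant $\alpha>0$, let $\Pi$ be the projection onto the eigenspaces of $\mathbf N$ whose eigenvalues have modulus at least $\alpha$. It commutes with $N\otimes\Theta$ and preserves $\mathcal X^\perp$. Lemma 3 gives $\|\Pi U^\top\|^2=\|\Pi U^\top U\Pi\|\le1+\eta/\alpha^2$. Choosing first $\alpha$ and then $\eta$ small, we find
$$\langle e,\mathcal Ke\rangle\le(1-\gamma)\|\Pi y\|^2+\alpha\|y\|^2\le(1-\gamma/2)\|e\|^2.\tag{12}$$

**Step 3: The bound on the core.** Define $H_i=d_i^{-1/2}\sum_{l\le D+1}x_{il}\phi_l$ for all $i\in[n]$. Then $\langle x,(I-\mathbf N)x\rangle=\mathcal E$, and $e_i=\sqrt{d_i}\,M(t_i)^{1/2}h_i$ for $i\in V_0$. By the normalization in Step 1 and by (1),
$$\|g\|^2\le\sum_{i\in V_0}d_i\big|M(t_i)^{1/2}(z_i-\bar H(t_i))\big|^2\lesssim\|e\|^2+\mathcal E/\lambda.$$
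Since $\eta$ and $\eta/\lambda$ are small, the error terms in (10) and (11) can be absorbed. Combining (10), (11) and (12) gives
$$\mathcal E+\sum_{i\in V_0}d_i|h_i|^2\lesssim Q(z).\tag{13}$$

**Step 4: Extension to $S$.** Let $i\in S\setminus V_0$. From $M_i\succeq0.7r^2I$, identity (9), and $P_{u_{ij}}\xi_{ij}=P_{u_{ij}}(z_i-z_j)$, we get
$$d_i|h_i|^2\lesssim\sum_{j\in V_0,\ j\sim i}|P_{u_{ij}}h_i|^2\lesssim\sum_{j\in V_0,\ j\sim i}\Big(|P_{u_{ij}}(z_i-z_j)|^2+|h_j|^2+\|H_i-H_j\|_M^2\Big).$$
Summing over $i$ and applying (13) proves (8). ∎

### 5.3 Proof of Theorem 2

We work on the event of Lemmas 1 and 3. It depends only on the locations, and the rest of the argument is deterministic. No implicit constant below depends on $\varepsilon$, which we take sufficiently small.

**Pruning.** By Lemma 1(a), $|b_i-\rho(t_i)|\le\eta+2\varepsilon\le\kappa/2$. The choice of $\kappa$ and $R$ then gives $V_0\subseteq S\subseteq\{i:|t_i|\le R\}$, so Lemma 4 applies.

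By Lemma 1(b) and (c), each vertex $i$ has at least $0.7d_i$ core neighbors at distance more than $r$ from $t_i$. Hence, for $i\in S$,
$$\tfrac r2\,d_i\le(0.7r-4R\varepsilon)\,d_i\le\sum_{j\in S,\ j\sim i}\langle v_{ij},t_i-t_j\rangle\le2Rd_i.\tag{14}$$
Thus $t^*=(2/r)\,t$, restricted to $S$, belongs to $\mathcal Z$. The minima in the trimming step are attained, because $\mathcal W$ is compact and a nonnegative quadratic attains its minimum on a nonempty polyhedron.

**Trimming.** Let $\beta$ be the indicator of $E_b\cap E_S$, so that $\beta\in\mathcal W$ by (2). In what follows, sums over good or bad edges are restricted to $E_S$. Lemma 4(b) gives
$$\sum_{ij\in E_S}w_{ij}|P_{u_{ij}}(z_i-z_j)|^2\lesssim\varepsilon Q(z)\qquad\text{for all }z\text{ and all }w\in\mathcal W.\tag{15}$$
Dropping the bad edges from $F$ and applying (15) to both $w$ and $\beta$ yields
$$F(z,w)\ge(1-C\varepsilon)Q(z)\ge Q(z)/2\qquad\text{for all }z\text{ and all }w\in\mathcal W.\tag{16}$$

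Now let $z=z^m$ and $w=w^{m+1}$. We claim that
$$F(t^*,w)\lesssim\varepsilon Q(z).\tag{17}$$
Rearranging $F(z,w)\le F(z,\beta)$ and using (15) gives
$$\sum_{\text{bad}}(1-w_{ij})|P_{v_{ij}}(z_i-z_j)|^2\le\sum_{\text{good}}w_{ij}|P_{u_{ij}}(z_i-z_j)|^2\lesssim\varepsilon Q(z).\tag{18}$$

To pass from $z$ to $t^*$, take $\sigma_i$ and $\xi_{ij}$ from Lemma 4, and call $i\in S$ *collapsed* if $|\sigma_i|<1/(4R)$. The constraint defining $\mathcal Z$ implies $d_i\le2R|\sigma_i|d_i+\sum_j|\xi_{ij}|$. At a collapsed vertex, the Cauchy–Schwarz inequality therefore gives $\sum_j|\xi_{ij}|^2\ge d_i/4$. By Lemma 4(a), the collapsed vertices have total degree $O(Q(z))$.

Only bad edges contribute to $F(t^*,w)$, and each contributes $O(1)$. The bad edges with a collapsed endpoint number $O(\varepsilon Q(z))$, so their total contribution is $O(\varepsilon Q(z))$. On every other bad edge, the definition of $\xi_{ij}$ gives
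$$|P_{v_{ij}}(t_i-t_j)|\le4R\big(|P_{v_{ij}}(z_i-z_j)|+|\xi_{ij}|\big).$$
By (18), and by Lemma 4(b) applied to $\beta$, these edges also contribute $O(\varepsilon Q(z))$. This proves (17).

Combining (16) and (17) with the optimality of $z^{m+1}$, we obtain
$$Q(z^{m+1})\le2F(z^{m+1},w^{m+1})\le2F(t^*,w^{m+1})\le C\varepsilon\,Q(z^m)\le Q(z^m)/4.$$
Also $Q(z^0)\le2F(t^*,0)\lesssim n^2$. Condition (4) implies $\lambda d\ge1$, so Lemma 4(c) provides a homothety $\bar H$ with
$$\max_{i\in S}|z_i^k-\bar H(t_i)|\lesssim n2^{-k}.$$
For $k\ge C\log n$, this maximum is at most $1/4$. The constraint defining $\mathcal Z$, together with (14), then forces the scale factor of $\bar H$ to be at least $1/(4R)$. Hence $H=\bar H^{-1}$ is a positive homothety, and
$$\delta:=\max_{i\in S}|H(z_i^k)-t_i|\lesssim n2^{-k}.$$

**Triangulation.** This step commutes with positive homotheties, so we may assume that $H$ is the identity. Fix $i\notin S$ and put $\omega=r/(|t_i|+R_0)$. The line of each good edge passes within distance $\delta$ of $t_i$.

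By Lemma 1(c), any set of more than $0.1d_i$ core neighbors contains a pair $j,j'$ with $t_{j'}$ at distance more than $r$ from the line through $t_i$ and $t_j$. The angle between $u_{ij}$ and $u_{ij'}$ then has sine at least $\omega$, so
$$P_{u_{ij}}+P_{u_{ij'}}\succeq(\omega^2/2)I.$$
If both edges are good, it follows that a point within distance $\delta'\ge\delta$ of both lines is within $4\delta'/\omega$ of $t_i$.

At least $(0.8-\varepsilon)d_i\ge d_i/2$ core neighbors are joined to $i$ by good edges, so such a pair exists. Its candidate is within $\sqrt2\,\delta$ of both lines. It is therefore within $6\delta/\omega$ of $t_i$, and within $7\delta/\omega$ of every good line.

The selected candidate must then be within $7\delta/\omega$ of at least $d_i/2$ lines. At least $(0.3-\varepsilon)d_i>0.1d_i$ of these come from good edges to the core, so they again contain such a pair. We conclude that
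$$|z_i^k-t_i|\le28\delta/\omega^2\lesssim n2^{-k}(1+|t_i|^2).\qquad∎$$

### 5.4 Proof of Corollary 1

For $p\ge C(\log n)/n$, the Chernoff bound gives $d\ge np/2$ with probability at least $1-n^{-10}/2$. By [CR11], with probability at least $1-n^{-10}/2$, the eigenvalues of $I-N$ are within $O(\sqrt{(\log n)/(np)})$ of those for the complete graph, so that $\lambda\ge1/2$. On these two events, (4) holds, and a budget of $\varepsilon np/8$ bad edges per vertex satisfies (3). Now apply Theorem 2 conditionally on $G$. ∎

### 5.5 Proof of Theorem 3

**Part (a).** We use the argument behind the van Trees inequality [GL95]. Draw $y_1,\dots,y_n$ independently from the density $f(y)=\prod_{l=1}^D\cos^2(\pi y_l/2)$ on $[-1,1]^D$. Let $\bar y$ be their mean, and set $t=(y-\bar y)/\Psi(y)$ and $\psi=\frac12\mathbb E|y_1-y_2|$. By exchangeability, the law of $t$ is a mixture of randomly placed clouds.

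By Chebyshev's inequality, with probability $1-O(1/n)$ we have $\Psi(y)\ge\psi/2$ and the sample covariance is at least half the population covariance. On this event the cloud lies in $\mathbb C(a,s)$ for suitable constants $a,s$. The expectation of $\|\psi t-y\|_n^2$ over this event is $O(1/n)$.

Consider an estimator with maximal risk $\mathcal R$ over $\mathbb C(a,s)$. After projection, we may assume $|\widehat z_i|\le a$. It follows that
$$\mathbb E\|\psi\widehat z-y\|_n^2\lesssim\mathcal R+1/n.$$

Let $i$ belong to a component $A$, and put $J=\sum_{j\in A}\partial_1\log f(y_j)$, so that $\mathbb EJ^2=\pi^2|A|$. Translating all points of $A$ along the first axis leaves the data unchanged. Integration by parts along this translation gives $\mathbb E[(\psi\widehat z_{i1}-y_{i1})J]=1$, and hence
$$\mathbb E(\psi\widehat z_{i1}-y_{i1})^2\ge\frac1{\pi^2|A|}.$$
Averaging over $i$ yields $m/n\lesssim\mathcal R+1/n$, which proves the claim for $m\ge C$.

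**Part (b).** Let $\Omega$ be the set of configurations on which the estimator succeeds against every permitted corruption. Obtain $t'$ from $t$ by adding a fixed vector $x\ne0$ to the locations in $A$. One side of the cut contains two distinct points, so $t'$ is not a homothetic image of $t$.

Consider the data that report the directions of $t'$ on $E_1$, those of $t$ on $E_2$, and their common directions on all other edges. These data arise from $t$ with $E_b=E_1$, and from $t'$ with $E_b=E_2$. Therefore
$$\Pr\{t\in\Omega\}+\Pr\{t'\in\Omega\}\le1.$$
As $x\to0$, the law of $t'$ converges in total variation to that of $t$, because $t$ has a density. Hence $\Pr\{t\in\Omega\}\le1/2$. ∎

## 6 Discussion

We have shown that, in the standard model of location recovery, the obvious necessary conditions on sparsity and corruption are sufficient up to constant factors. The argument needs the locations to be random, but not the graph.

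Several questions remain. Our constants depend on the location density and are not explicit, and we have not identified the largest tolerable fraction of corruption. The factor $\lambda^{-2}$ in (4) may be improvable, since our example only forces $\lambda^{-1}$. Our guarantee concerns a new estimator, so it does not decide whether ShapeFit or least unsquared deviations succeeds in the same regime. Finally, real viewing graphs favor nearby cameras, and it would be useful to know how much dependence between the graph and the locations the sampling argument can accommodate.

## References

[BJK15] K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. *Advances in Neural Information Processing Systems*, 2015.

[Cha96] P. Chaudhuri. On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* 91, 1996.

[CR11] F. Chung and M. Radcliffe. On the spectra of general random graphs. *Electron. J. Combin.* 18, 2011.

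[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[HLV18a] P. Hand, C. Lee and V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.* 71, 2018.

[HLV18b] P. Hand, C. Lee and V. Voroninski. Exact simultaneous recovery of locations and structure from known orientations and corrupted point correspondences. *Discrete Comput. Geom.* 59, 2018.

[HLX26] R. Han, Y. Luo and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.

[Kol97] V. Koltchinskii. M-estimation, convexity and quantiles. *Ann. Statist.* 25, 1997.

[LSL25] S. Li, Y. Shi and G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. *Advances in Neural Information Processing Systems*, 2025.

[LSZ18] G. Lerman, Y. Shi and T. Zhang. Exact camera location recovery by least unsquared deviations. *SIAM J. Imaging Sci.* 11, 2018.

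[OS15] O. Özyeşil and A. Singer. Robust camera location estimation by convex programming. *IEEE Conference on Computer Vision and Pattern Recognition*, 2015.

[PMM+17] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217, 2017.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[VZ00] Y. Vardi and C.-H. Zhang. The multivariate $L_1$-median and associated data depth. *Proc. Natl. Acad. Sci. USA* 97, 2000.

[YM26] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
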